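\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\pmax}{P_{\max}}
\newcommand{\dpn}{\overline{\Delta P}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\jj}{\mathrm{j}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Exact Trade-off between Smoothness and Stability Margin\\ in Voltage Collapse Stabilization of Star DC Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flexible loads can prevent voltage collapse in a star DC network by shedding only the demand that exceeds line capacity. The controller of Avraam and Mallada does so locally, but it has undesired equilibria, and its stability radius is $O(|\mu|)$, where $\mu$ is the relative spare capacity. We determine how far these two features can be improved by time-invariant controllers of any finite order whose desired equilibrium depends continuously on $\mu$. For $r=2$ and every integer $r\ge4$, a $C^r$ controller with no other equilibrium and with stability radius at least $c|\mu|^\beta$ exists if and only if $\beta>r/(r+2)$. The condition is $\beta\ge1/2$ for $r=1$, $\beta\ge2/3$ for $r=3$, and $\beta\ge1$ for $r=\infty$. Analytic controllers always have another equilibrium. The matching controllers use the network parameters and place no sign constraint on flexible conductances. They are globally asymptotically stable, also when demand equals capacity. Finally, if one extra unstable equilibrium is allowed, a rational controller with two states attains the best possible order $\sqrt{|\mu|}$.
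\end{abstract}

\section{Introduction}

A load that regulates its power raises its conductance when the voltage sags. Once demand is larger than the line can carry, this reaction lowers the delivered power and the voltage collapses~\cite{vcv}. At the limit, the high-voltage and low-voltage power flow solutions meet at the nose of the power--voltage curve and disappear.

Avraam, Rines, Sarker, Paganini and Mallada~\cite{acc} proposed holding an overloaded star DC network at the nose by means of flexible loads. Avraam and Mallada~\cite{am} then gave a dynamic controller that serves all demand below capacity and sheds the excess in prescribed proportions above it. Their stability guarantee is local. They report a pitchfork bifurcation in which the low-voltage solution also becomes stable, and they leave open the behavior when demand equals capacity. Moreover, if $\mu$ denotes the relative spare capacity, both controllers have a stability margin of only $O(|\mu|)$ under a slight overload (Remark~\ref{rem:old}). This raises two questions.
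\begin{itemize}
\item Can the undesired equilibria be removed, and stability be made global at every loading level?
\item How large can the stability margin be near capacity, with and without undesired equilibria?
\end{itemize}

We answer both for time-invariant controllers of any finite order whose desired equilibrium is continuous in $\mu$. The margin is the stability radius of the linearization. The answer depends on the smoothness of the controller. If no other equilibrium is allowed, a margin of at least $c|\mu|^\beta$ is possible exactly in the following cases (Theorem~\ref{thm:main}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccccc}
controller & $C^1$ & $C^2$ & $C^3$ & $C^r$, $4\le r<\infty$ & $C^\infty$ & analytic\\ \hline
exponent & $\beta\ge\frac12$ & $\beta>\frac12$ & $\beta\ge\frac23$ & $\beta>\frac r{r+2}$ & $\beta\ge1$ & none
\end{tabular}
\end{center}
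Every admissible exponent is achieved by a globally stabilizing controller, provided that the network parameters are known and flexible conductances are not constrained in sign. No $C^1$ controller has an exponent below $1/2$. A rational controller reaches $1/2$ at the price of one unstable equilibrium, which it avoids when its state is initialized in a fixed half-plane (Theorem~\ref{thm:riccati}). Thus a $C^\infty$ controller can remove the undesired equilibria of~\cite{am}, or achieve an exponent below $1$, but it cannot do both.

Obstructions to regular feedback go back to Brockett~\cite{brockett}. Christopherson and Jafari~\cite{cj} recently made his condition quantitative for a single equilibrium. Work on bifurcation control~\cite{cmw,kkc} classifies bifurcations and changes their type. In analog computation, Hemery and Fages~\cite{hf} characterize the functions that polynomial systems compute as stable equilibria, and Anderson and Joshi~\cite{aj} design reaction networks whose asymptotic convergence rate is independent of the input. We know of no earlier result relating smoothness, uniqueness of the equilibrium and stability radius.

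Our impossibility proof combines two classical ideas. A sufficiently nondegenerate solution branch is determined by a Taylor polynomial~\cite{kuo,stief}, and half-branches of real analytic curves come in pairs~\cite{milnor}. The last column of the table follows directly from the second idea. Our matching construction borrows, from Newton-type iterations for the sign function~\cite{higham}, the use of a map with zero derivative at its fixed points.

Section~\ref{sec:setup} gives the model and the main statement. Section~\ref{sec:limits} proves the limits that apply to all controllers. Section~\ref{sec:ctrl} constructs the controllers, and Section~\ref{sec:stab} analyzes the one needed for $r\ge4$. Section~\ref{sec:concl} concludes. The lemmas are proved in the appendix.

\section{Problem Setup}\label{sec:setup}

We use the model of~\cite{am}. A source of voltage $E$ feeds $n$ loads through a line of conductance $g_l$. Load $i$ has conductance $g_i$ and demand $P_{0,i}$. Write
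\[
\bar g=\sum_i g_i,\qquad v=\frac{Eg_l}{\bar g+g_l},\qquad \Delta P_i=v^2g_i-P_{0,i},\qquad \dpn=\sum_i\Delta P_i,\qquad \bar P_0=\sum_iP_{0,i}.
\]
The loads are divided into a nonempty flexible set $F$ and an inflexible set $I$. The shedding shares satisfy $\theta_i>0$ on $F$, $\theta_i=0$ on $I$, and $\sum_i\theta_i=1$. We put $a_+=\max\{a,0\}$. The letters $c,C$ denote positive constants that may depend on the network and the controller, but not on the loading level.

\medskip\noindent\textbf{Network Capacity:}
The line delivers at most $\pmax=E^2g_l/4$. Define the spare capacity and the normalized voltage by
\[
\mu=1-\frac{\bar P_0}{\pmax},\qquad x=\frac{2v}{E}-1=\frac{g_l-\bar g}{g_l+\bar g}.
\]
Then
\begin{equation}\label{eq:fold}
\dpn=\pmax(\mu-x^2).
\end{equation}
The demand vector is an affine function of $\mu$, and $\mu$ is a constant parameter in a compact interval $\mathcal I$ with $0$ in its interior. The desired operating point is the unique $g^*(\mu)$ with
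\begin{equation}\label{eq:eff}
x=\sqrt{\mu_+},\qquad \Delta P_i=\theta_i\pmax\min\{\mu,0\}\quad\text{for all } i.
\end{equation}
It is the high-voltage solution for $\mu>0$, and the nose with proportional shedding for $\mu\le0$.

\medskip\noindent\textbf{Dynamic Load Model:}
A controller is a pair of maps $(u,f)$ with an internal state $z$ of any finite dimension, possibly zero:
\begin{equation}\label{eq:cl}
\dot g_i=-\Delta P_i\ \ (i\in I),\qquad \dot g_i=u_i(g,z,\mu)\ \ (i\in F),\qquad \dot z=f(g,z,\mu).
\end{equation}
We abbreviate \eqref{eq:cl} as $\dot y=\Phi(y,\mu)$, with $y=(g,z)$ in $\mathcal D=\{y:\bar g+g_l>0\}$, the set on which $v>0$. The controller is $C^r$, analytic or rational if $\Phi$ is so, jointly in $(y,\mu)$. All controllers are at least $C^1$.

\begin{definition}[Efficient and Global Controllers]
A controller is \emph{efficient} if \eqref{eq:cl} has a continuous branch of equilibria $y^*(\mu)=(g^*(\mu),z^*(\mu))$, $\mu\in\mathcal I$. An efficient controller is \emph{global} if $y^*(\mu)$ is globally asymptotically stable on $\mathcal D$ for every $\mu\in\mathcal I$, including $\mu=0$. It \emph{has a twin} if, for every small $\mu>0$, there is an equilibrium $y^\circ(\mu)\ne y^*(\mu)$, with $y^\circ(\mu)\to y^*(0)$ as $\mu\downarrow0$.
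\end{definition}

\noindent\textbf{Stability Margin:}
Let $J(\mu)=D_y\Phi(y^*(\mu),\mu)$, and define
\[
\sigma(\mu)=\smin(J(\mu)),\qquad \varrho(\mu)=\inf_{\re\lambda\ge0}\smin(\lambda\mathbb I-J(\mu))\le\sigma(\mu).
\]
The margin $\varrho$ is the complex stability radius~\cite{hp}. It is positive exactly when $J$ is Hurwitz. In that case it is the norm of the smallest complex perturbation of $J$ that destroys the Hurwitz property, and $1/\varrho$ is the $H_\infty$ gain from additive disturbances to the linearized state. For the power flow Jacobian, $\smin$ is a standard index of proximity to collapse~\cite{tt}. We say that an efficient controller \emph{achieves the exponent} $\beta$ if $\varrho(\mu)\ge c|\mu|^\beta$ for all small $\mu\neq0$. Smaller exponents are better. The property is invariant under smooth changes of coordinates.

\begin{remark}\label{rem:old}
The controller of~\cite{am} is rational and efficient. It has a state with $\dot\phi=\dpn\,\partial_{\bar g}\dpn$. Every nonzero entry in the corresponding row of $J$ equals $(\partial_{\bar g}\dpn)^2+\dpn\,\partial^2_{\bar g}\dpn$, which is $O(|\mu|)$ by \eqref{eq:fold} and \eqref{eq:eff}. Hence $\varrho=O(|\mu|)$ for every choice of gains. Under overload, the controller of~\cite{acc} has eigenvalues proportional to $\Delta P_i$, $i\in F$ (see the proof of Theorem~6 there), so it obeys the same bound for $\mu<0$.
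\end{remark}

\begin{theorem}[Smoothness--Margin Trade-off]\label{thm:main}
Let $r\in\{1,2,\dots\}\cup\{\infty\}$ and $\beta>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some efficient $C^r$ controller without a twin achieves the exponent $\beta$.
\item[(b)] Some global $C^r$ controller achieves the exponent $\beta$.
\item[(c)] $\beta\ge\frac12$ if $r=1$; $\ \beta\ge\frac23$ if $r=3$; $\ \beta\ge1$ if $r=\infty$; and $\beta>\frac r{r+2}$ otherwise.
\end{enumerate}
Moreover, every efficient analytic controller has a twin.
\end{theorem}

Clearly (b) implies (a). Theorem~\ref{thm:twin} below shows that (a) implies (c) and covers the analytic case. Theorems~\ref{thm:low}, \ref{thm:gas} and~\ref{thm:margin}, with Lemma~\ref{lem:cascade}, show that (c) implies (b).

\section{System Analysis with Arbitrary Controllers}\label{sec:limits}

In this section the controller is efficient, and coordinates are translated so that $y^*(0)=0$. Wherever $\sigma(\mu)>0$, the implicit function theorem shows that $y^*$ is $C^1$, with
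\begin{equation}\label{eq:sens}
J\,\frac{dy^*}{d\mu}=-\partial_\mu\Phi,\qquad \Big|\frac{dy^*}{d\mu}\Big|\le \frac C{\sigma(\mu)}.
\end{equation}

\subsection{The Square-Root Limit}

\begin{theorem}[Square-Root Limit]\label{thm:sqrt}
Every efficient $C^1$ controller satisfies $\varrho(\mu)=O(\sqrt\mu)$ as $\mu\downarrow0$. If it is $C^2$, then also $\varrho(\mu)=O(\sqrt{|\mu|})$ as $\mu\uparrow0$.
\end{theorem}
\begin{proof}
For $\mu>0$ we have $dx/d\mu=1/(2\sqrt\mu)$ along the branch, so \eqref{eq:sens} gives $\sigma(\mu)\le C\sqrt\mu$. By continuity, $\sigma(0)=0$. If $\Phi$ is $C^2$, then $\sigma$ is locally Lipschitz where it is positive, and $|\sigma'|\le C(1+|dy^*/d\mu|)\le C/\sigma$ almost everywhere there. Hence the continuous function $\sigma^2$ is Lipschitz, and $\sigma(\mu)^2\le C|\mu|$.
\end{proof}

\subsection{Undesired Equilibria}

We need three lemmas. The first is a standard Newton--Kantorovich estimate.

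\begin{lemma}[Persistence of a Zero]\label{lem:kant}
Let $G$ be a $C^1$ map between spaces of equal dimension, with $DG$ being $\Lambda$-Lipschitz on the ball $|y-y_0|\le s/(2\Lambda)$. Suppose that $\smin(DG(y_0))\ge s>0$ and $|G(y_0)|\le s^2/(4\Lambda)$. Then $G$ has exactly one zero in this ball. It lies within $2|G(y_0)|/s$ of $y_0$, and $\smin(DG)\ge s/2$ there.
\end{lemma}

\begin{lemma}[Folded Arc]\label{lem:arc}
Let $S$ be a set of pairs $(y,\mu)$ that is semianalytic near the origin and has the origin in its closure. Suppose that $\mu>0$ and $\mu/4\le x^2\le4\mu$ on $S$. Then there are an even integer $q$ and an analytic arc $Y$ with $Y(0)=0$ such that $(Y(\tau),\tau^q)\in S$ and $Y(-\tau)\ne Y(\tau)$ for all small $\tau>0$.
\end{lemma}

\begin{lemma}[Rigidity below $2/3$]\label{lem:rigid}
If $\Phi$ is $C^3$ and $\sigma(\mu)\ge c\mu^\beta$ for small $\mu>0$, with $\beta<2/3$, then $|y^*(\mu)|=O(\sqrt\mu)$ as $\mu\downarrow0$.
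\end{lemma}

\begin{theorem}[Forced Twins]\label{thm:twin}
An efficient controller has a twin in each of the following cases:
\begin{enumerate}
\item[(1)] it is analytic;
\item[(2)] it is $C^r$, $2\le r<\infty$, and $\sigma(\mu)\ge c\mu^{r/(r+2)}$ for small $\mu>0$;
\item[(3)] it is $C^3$, and $\sigma(\mu)\ge c\mu^\beta$ for small $\mu>0$ and some $\beta<2/3$.
\end{enumerate}
Consequently, (a) implies (c) in Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
In case (1), apply Lemma~\ref{lem:arc} to $S=\{\Phi=0,\ x^2=\mu>0\}$. By analyticity, $\Phi(Y(\tau),\tau^q)=0$ for small $\tau$ of either sign. Thus $Y(\pm\mu^{1/q})$ are distinct equilibria, and at least one differs from $y^*(\mu)$.

In cases (2) and (3) there are rational numbers $0<\alpha\le\frac12\le b$ with
\begin{equation}\label{eq:ab}
r\alpha\ge2b,\qquad |y^*(\mu)|=O(\mu^\alpha),\qquad \sigma(\mu)\ge c\mu^b\qquad(\mu\downarrow0).
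\end{equation}
In case (2), take $b=r/(r+2)$ and $\alpha=1-b$, and integrate \eqref{eq:sens}. In case (3), take $r=3$, $b=2/3$ and $\alpha=1/2$, and use Lemma~\ref{lem:rigid}.

Let $T$ be the Taylor polynomial of $\Phi$ of degree $r$ at $(0,0)$. Since $(r-1)\alpha\ge2b-\alpha\ge b$, at points with $|y|=O(\mu^\alpha)$ we have
\begin{equation}\label{eq:taylor}
|\Phi-T|=o(\mu^{2b}),\qquad \|D_y\Phi-D_yT\|=o(\mu^b).
\end{equation}
Let $G$ be $\Phi$ or $T$. Call a family $y(\mu)$ of zeros of $G(\cdot,\mu)$, defined for small $\mu>0$, \emph{regular} if $|y(\mu)|=O(\mu^\alpha)$ and $\|D_yG(y(\mu),\mu)^{-1}\|=O(\mu^{-b})$. By \eqref{eq:taylor} and Lemma~\ref{lem:kant}, every regular family for one of the two maps lies within $o(\mu^b)$ of a regular family for the other.

Apply this to $y^*$. As $b\ge1/2$, we obtain a regular family for $T$ on which $x=(1+o(1))\sqrt\mu$. Hence, for suitable constants, the semialgebraic set
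\[
S=\big\{(y,\mu):\ \mu>0,\ T=0,\ |y|\le C\mu^\alpha,\ \smin(D_yT)\ge c\mu^b,\ \mu/4\le x^2\le4\mu\big\}
\]
has the origin in its closure. Let $Y,q$ be given by Lemma~\ref{lem:arc}. Again $T(Y(\tau),\tau^q)=0$ for small $\tau$ of either sign. The entries of $Y(\tau)$ and of $D_yT(Y(\tau),\tau^q)^{-1}$ are meromorphic at $\tau=0$, so they have the same order of magnitude at $\tau$ and at $-\tau$. Therefore both $Y(\mu^{1/q})$ and $Y(-\mu^{1/q})$ are regular families for $T$. They are distinct, so by the uniqueness in Lemma~\ref{lem:kant} they are at least $c\mu^b$ apart. Each lies within $o(\mu^b)$ of a zero of $\Phi(\cdot,\mu)$. These two zeros are distinct and tend to $0$, which gives a twin.

For the last assertion, use Theorem~\ref{thm:sqrt} when $r=1$, and cases (2) and (3) when $2\le r<\infty$. When $r=\infty$ and $\beta<1$, use case (2) with a finite $r'$ such that $r'/(r'+2)\ge\beta$.
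\end{proof}

\begin{remark}
A twin need not be stable, and it may differ from $y^*$ only in the controller state. Also, the bounds of this section concern the stability radius. They do not bound the eigenvalues of a strongly non-normal Jacobian.
\end{remark}

\section{Voltage Collapse Stabilization}\label{sec:ctrl}

\subsection{Controller Structure}

A \emph{generator} is a system $\dot z=f(z,\mu)$ with output $\xi=h(z)$ and a continuous branch of equilibria $z^*(\mu)$ on which $\xi=\sqrt{\mu_+}$. Its margin $\varrho_z$ is the stability radius of $D_zf(z^*(\mu),\mu)$. We connect it to the flexible loads through
\begin{equation}\label{eq:u}
u_i=-\Delta P_i+\theta_i\big[\dpn+(1-\xi)g_l-(1+\xi)\bar g\big],\qquad i\in F.
\end{equation}
As in~\cite{am}, each flexible load adds a multiple of one shared signal to its own mismatch. By \eqref{eq:fold}, $\mu$ can be computed from $\dpn$, $\bar g$, $E$ and $g_l$, which are the data used by the shared state of~\cite{am}.

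\begin{lemma}[Reduction to the Generator]\label{lem:cascade}
A $C^r$ generator together with \eqref{eq:u} is an efficient $C^r$ controller, and $\varrho\ge c\min\{1,\varrho_z\}$. Every solution that starts in $\mathcal D$ and has $z(t)\to z^*$ converges to $y^*$. If $z^*(\mu)$ is globally asymptotically stable for every $\mu\in\mathcal I$, the controller is global.
\end{lemma}

\begin{remark}
On $\mathcal D$, flexible conductances may become negative. Suppose, however, that $g_i^*(0)>0$ for all $i$ and that the controller is global. Take a small sublevel set of a smooth strict Lyapunov function for $\mu=0$~\cite[Chapter~4]{khalil}. By continuity it remains forward invariant for all small $|\mu|$. Conductances therefore stay positive on a neighborhood of the nose that does not shrink with $\mu$.
\end{remark}

\subsection{A Rational Controller with Optimal Margin}

The desired value $\sqrt{\mu_+}$ is the real part of a complex square root of $\mu$. This suggests a generator with one complex state,
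\begin{equation}\label{eq:ric}
\dot\zeta=(1-\jj)(\mu-\zeta^2),\qquad \xi=\re\zeta,
\end{equation}
where $\jj^2=-1$, $\zeta^*=\sqrt\mu$ for $\mu\ge0$, and $\zeta^*=\jj\sqrt{-\mu}$ for $\mu<0$. Let $\mathbb H=\{\re\zeta+\im\zeta\ge0\}$.

\begin{theorem}[Optimal Margin]\label{thm:riccati}
The rational controller \eqref{eq:u}--\eqref{eq:ric} is efficient and achieves the exponent $1/2$. For every $\mu\in\mathcal I$, the half-plane $\mathbb H$ is forward invariant, and every solution with $v(0)>0$ and $\zeta(0)\in\mathbb H$ converges to $y^*(\mu)$. For $\mu\ne0$ there is at most one other equilibrium. It is unstable and has $\zeta\notin\mathbb H$.
\end{theorem}
\begin{proof}
Put $\omega=(1-\jj)\zeta$ and $\omega_*=(1-\jj)\zeta^*$. Then
\[
\dot\omega=-2\jj\mu-\omega^2=\omega_*^2-\omega^2,\qquad \re\omega_*=\sqrt{|\mu|},\qquad \mathbb H=\{\re\omega\ge0\}.
\]
The linearization at $\pm\omega_*$ is multiplication by $\mp2\omega_*$, a normal map. Hence $\varrho_z=2\sqrt{|\mu|}$, and for $\mu\neq0$ the point $-\omega_*$ is unstable and outside $\mathbb H$. By \eqref{eq:plant} in the appendix, each constant $\xi$ gives at most one equilibrium $g$.

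The inequality $\frac d{dt}\re\omega\ge-(\re\omega)^2$ shows that $\mathbb H$ is forward invariant. On $\mathbb H$ we have $\frac d{dt}|\omega|^2\le4|\mu||\omega|$, so solutions exist for all $t\ge0$. For $\mu\ne0$, the quotient $W=(\omega-\omega_*)/(\omega+\omega_*)$ satisfies $\dot W=-2\omega_*W$. For $\mu=0$, $\omega(t)=\omega(0)/(1+t\omega(0))$. In both cases $\omega\to\omega_*$, and Lemma~\ref{lem:cascade} applies.
\end{proof}

The restriction to $\mathbb H$ matters: at $\mu=0$, the equilibrium of \eqref{eq:ric} is not Lyapunov stable in the whole plane. The remaining generators need no such restriction.

\subsection{Global Controllers of Class $C^1$, $C^2$, $C^3$ and $C^\infty$}

\begin{theorem}[Generators of Low Order]\label{thm:low}
For $r\in\{1,2,3,\infty\}$, every exponent in Theorem~\ref{thm:main}(c) is achieved by a global $C^r$ controller with at most two states.
\end{theorem}
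\begin{proof}
For $r=\infty$, let $\chi(s)=se^{-1/s}$ for $s>0$ and $\chi(s)=0$ otherwise. Take
\[
\dot s=\mu-\chi(s)^2+\chi(-s)^2,\qquad \xi=\chi(s).
\]
The function $\chi(s)^2-\chi(-s)^2$ is an increasing bijection of $\R$. So there is one equilibrium $s^*$, it is continuous in $\mu$ and globally asymptotically stable, and it gives $\xi=\sqrt{\mu_+}$. For small $\mu\neq0$, $\varrho_z=2|\mu|(|s^*|^{-1}+|s^*|^{-2})\ge|\mu|$.

For $r\le3$, let $p\in[2,3]$ and $\Psi(s,\xi)=\xi(s^2+\xi^2)^{(p-1)/2}$. Take
\[
\dot s=\mu-|s|^{p-1}s,\qquad \dot\xi=\Psi(s,s_+^{p/2})-\Psi(s,\xi).
\]
The functions $|s|^{p-1}s$ and $\Psi$ are homogeneous of degree $p$ and smooth off the origin. They are therefore $C^r$ for $r<p$, and they are polynomials for $p=3$. The function $\Psi(s,s_+^{p/2})$ vanishes for $s\le0$ and equals $s^{3p/2-1}(1+s^{p-2})^{(p-1)/2}$ for $s>0$, so it is $C^r$ for $r<3p/2-1$. Thus the generator is $C^1$ for $p=2$, $C^2$ for $p>2$, and $C^3$ for $p=3$.

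The state $s$ converges monotonically to its equilibrium, and $\dot\xi$ has the sign of $s_+^{p/2}-\xi$. This gives global asymptotic stability, with $\xi^*=\sqrt{\mu_+}$. For $\mu\ne0$ the Jacobian is triangular, with diagonal entries $-p|s|^{p-1}$ and $-\partial_\xi\Psi\le-|s|^{p-1}$. Its off-diagonal entry is $\partial_\xi\Psi$ times the bounded factor $\frac d{ds}s_+^{p/2}$. Hence $\varrho_z\ge c|s^*|^{p-1}=c|\mu|^{1-1/p}$. Take $p=2$, $p$ slightly above $2$, and $p=3$, and apply Lemma~\ref{lem:cascade}.
\end{proof}

\subsection{Global Controllers of Class $C^r$, $r\ge4$}\label{sec:gen}

The proof of Theorem~\ref{thm:twin} shows what is required near the threshold. The twin must be removed by a non-polynomial term whose size is only about $\varrho^2$. This term has to be amplified to size $\sqrt\mu$ without amplifying the disturbances that accompany it. Our generator has two blocks. The first produces a fine range of powers of $\mu$. The second uses them to amplify in many small stages.

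Fix an integer $r\ge4$ and $\beta>r/(r+2)$. Let $p$ be the largest odd integer with $2p\le r+2$. Then $p\ge3$ and $2p/(r+2)\in[2/3,1]$. Choose an integer $m\ge1$ and a positive even integer $A$, and put
\[
B=A+3^m,\qquad D=\tfrac32A,\qquad q=pB,\qquad a_j=B-3^j\quad(0\le j\le m).
\]
Thus $B$ and $q$ are odd, every $a_j$ is even, $a_0=B-1$, and $a_m=A$. We require $D>B$ and $q\equiv1\pmod4$. Let $k_0=(q-1)/2$, which is even. Let $K$ be the least even integer with $K\ge\max\{r(A+1)/2,\ k_0+2\}$, and put $\gamma=(2K+\frac12)/(A+1)>r$. Note that $K>D$.

The congruence only fixes $A$ modulo $4$. As $m\to\infty$, the admissible ratios $A/B$ therefore become dense in $(2/3,1)$. We can thus make $q$ arbitrarily large and $A/q$ arbitrarily close to $2/(r+2)$. Both $1-A/q$ and $K/q$ then approach $r/(r+2)$, so we fix the parameters with
\begin{equation}\label{eq:par}
\max\{q-A,\ K+4\}\le\beta q.
\end{equation}

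Let $\nu>0$ be a small constant, chosen in Theorem~\ref{thm:gas}. The first block is
\begin{subequations}\label{eq:S}
\begin{align}
\dot s_B&=\nu\mu-s_B^p,\label{eq:S1}\\
\dot s_a&=s_Bs_{a-1}-s_{B-1}s_a+R, &&a=A+1\ \text{ or }\ B<a\le K+4,\label{eq:S2}\\
\dot s_A&=s_D^2-s_A^3+R,\label{eq:S3}\\
\dot s_{a_j}&=s_B^2s_{a_{j+1}}-s_{a_j}^3+R, &&0\le j<m.\label{eq:S4}
\end{align}
\end{subequations}
The second block, with $k=K,K-2,\dots,k_0+2$, is
\begin{subequations}\label{eq:W}
\begin{align}
\dot w_K&=(s_{A+1})_+^\gamma-s_Kw_K+R,\label{eq:W1}\\
\dot U_k&=w_k^2-s_kU_k+R,\label{eq:W2}\\
\dot V_k&=w_kU_k-s_kV_k+R,\label{eq:W3}\\
\dot w_{k-2}&=\tfrac12V_k(5s_{k+1}-3U_k)-s_{k+4}w_{k-2}+R.\label{eq:W4}
\end{align}
\end{subequations}
The output is $\xi=w_{k_0}/\sqrt\nu$. To define $R$, let $\tau$ be the real $q$th root of $\nu\mu$, and set
\begin{equation}\label{eq:target}
s_a^*=\tau^a,\qquad w_k^*=\tau_+^{k+1/2},\qquad U_k^*=\tau_+^{k+1},\qquad V_k^*=\tau_+^{k+3/2}.
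\end{equation}
Fix an odd integer $M>rq+\gamma$. In the equation of a state $Z$, the symbol $R$ stands for
\[
R=\big((Z^*)^M-Z^M\big)^3 .
\]
This term has the sign of $Z^*-Z$, and its derivative in $Z$ vanishes at $Z^*$.

On each side of $\mu=0$, $(Z^*)^M$ is a constant multiple of a power of $|\mu|$ with exponent greater than $r$. Since also $\gamma>r$, the system is $C^r$. Substitution shows that \eqref{eq:target} is an equilibrium, and there $\xi=\tau_+^{q/2}/\sqrt\nu=\sqrt{\mu_+}$. So \eqref{eq:S}--\eqref{eq:W} is a $C^r$ generator.

For $\tau>0$, in steady state and without $R$, one stage \eqref{eq:W2}--\eqref{eq:W4} maps $\omega=w_k/w_k^*$ to $w_{k-2}/w_{k-2}^*=(5\omega^3-3\omega^5)/2$. This map has zero derivative at its fixed points $0$ and $1$, which is why disturbances do not grow with the signal.

\section{Stability Analysis of the $C^r$ Controller}\label{sec:stab}

Write $\epsilon=|\tau|$. The generator is a cascade except for one negative feedback loop,
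\begin{equation}\label{eq:loop}
s_{B+1}\to\dots\to s_D\to s_{a_m}\to\dots\to s_{a_1}\to s_{B-1},
\end{equation}
whose last state damps $s_{B+1},\dots,s_D$. We call these the \emph{loop states}. Both proofs below use the fact that $s_{B-1}$ is the slowest of them.

\subsection{Global Stability}

\begin{lemma}[Invariant Set Criterion]\label{lem:gas}
Suppose that all large cubes centered at the origin are forward invariant for a locally Lipschitz system, and that $\{z^*\}$ is its only nonempty compact set invariant in both time directions. Then $z^*$ is globally asymptotically stable.
\end{lemma}

\begin{theorem}[Global Stability]\label{thm:gas}
If $\nu$ is small enough, the equilibrium \eqref{eq:target} of \eqref{eq:S}--\eqref{eq:W} is globally asymptotically stable for every $\mu\in\mathcal I$.
\end{theorem}
\begin{proof}
On the faces of a large cube the terms $-s_B^p$ and $-Z^{3M}$ dominate, so such cubes are forward invariant. Let $\mathcal A$ be a nonempty compact invariant set. At a point of $\mathcal A$ where a state attains its maximum or minimum over $\mathcal A$, the time derivative of that state is zero. We use this repeatedly.

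By \eqref{eq:S1}, $s_B=\tau^B$ on $\mathcal A$. At a negative minimum of $s_A$, the right side of \eqref{eq:S3} would be positive, so $s_A\ge0$. In the same way $s_{a_j}\ge0$ for all $j$, and in particular $s_{B-1}\ge0$.

If $\tau=0$, then \eqref{eq:S2} reads $\dot s_a=-s_{B-1}s_a-s_a^{3M}$, which forces $s_a=0$ on $\mathcal A$. Then \eqref{eq:S3} and \eqref{eq:S4} force the other loop states to vanish.

Suppose $\tau\ne0$. Put $\eta_a=s_a/\tau^a$ and $\eta=\eta_{B-1}$. On $\mathcal A$ we have $\eta_B=1$ and
\begin{equation}\label{eq:eta}
\begin{gathered}
\dot\eta_a=\epsilon^{B-1}(\eta_{a-1}-\eta\,\eta_a)+\tilde R\quad(B<a\le D),\\
\dot\eta_A=\epsilon^{2A}(\eta_D^2-\eta_A^3)+\tilde R,\qquad
\dot\eta_{a_j}=\epsilon^{2a_j}(\eta_{a_{j+1}}-\eta_{a_j}^3)+\tilde R\quad(0\le j<m).
\end{gathered}
\end{equation}
In the equation of $\eta_a$, the term $\tilde R$ has the sign of $1-\eta_a$. Inspecting minima in the first line shows that all these variables are nonnegative. Let
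\[
\delta=\max_{\mathcal A}\,(1-\eta)_+\in[0,1],\qquad L=D-B\ge1.
\]

\emph{Step 1: bounds in terms of $\delta$.} Suppose $\delta<1$, and put $\kappa=1/(1-\delta)$. For $B<a\le D$, at a maximum of $\eta_a$ that exceeds $1$ we have $\eta\eta_a\le\eta_{a-1}$. By induction, $\eta_a\le\kappa^{a-B}$. The cubic equations then bound every loop variable, including $\eta$, by $\kappa^L$. At a minimum of $\eta_a$ below $1$ we have $\eta\eta_a\ge\eta_{a-1}$, so $\eta_a\ge\kappa^{-L(a-B)}$. The cubic equations then bound every loop variable below by $\kappa^{-L^2}$. In particular, all of them equal $1$ if $\delta=0$. By Bernoulli's inequality, every loop variable satisfies
\begin{equation}\label{eq:def}
\eta_a\ge1-L^2\delta\quad\text{on }\mathcal A.
\end{equation}
For $\delta=1$, \eqref{eq:def} follows from nonnegativity.

\emph{Step 2: $\delta=0$.} Suppose not, and take a solution in $\mathcal A$ with $\eta(0)=1-\delta$. Let $\rho=\epsilon^{2B-2}$ and $t_0=1/(L^2\rho)$. Whenever $\eta\le1$, \eqref{eq:eta} and \eqref{eq:def} give $\dot\eta\ge-\rho L^2\delta$. Therefore $\eta\le1$ throughout $[-t_0,0]$.

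Let $e_1,\dots,e_{n_0}$, with $n_0=L+m$, be the deficits $(1-\eta_a)_+$ of the loop variables other than $\eta$, in the order \eqref{eq:loop}. Put $e_0=0$. On $[-t_0,0]$, wherever $e_i>0$, \eqref{eq:eta} gives
\[
\dot e_i\le\rho_i(2e_{i-1}-e_i),
\]
where $\rho_i$ is the power of $\epsilon$ in the corresponding equation. Here we used $\eta\le1$, the bound $\eta_a^3\le\eta_a$ on $[0,1]$, and $1-\eta_D^2\le2(1-\eta_D)_+$. For $\epsilon\le1$, every $\rho_i$ is at least $\rho/\epsilon$.

Divide $[-t_0,0]$ into $n_0$ equal pieces. By induction and \eqref{eq:def}, from the end of the $i$th piece until time $0$,
\[
e_i\le(2^i-1)L^2\delta\,\exp\!\big(-1/(n_0L^2\epsilon)\big).
\]
Choose $\nu$ so small that $\epsilon\le1$ and $2^{n_0}L^2\exp(-1/(n_0L^2\epsilon))<1$ for all nonzero $\mu\in\mathcal I$. Then $e_{n_0}(0)<\delta$, so $\eta_{a_1}(0)>\eta(0)\ge\eta(0)^3$. This gives $\dot\eta(0)>0$ at a minimum of $\eta$, a contradiction.

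Thus, for every $\tau$, the loop states equal their values \eqref{eq:target} on $\mathcal A$. Treat the remaining states in cascade order. Each satisfies $\dot Z=\ell(Z^*-Z)+R$ on $\mathcal A$, where $\ell\ge0$ is an even power of $\tau$. Hence $Z=Z^*$ on $\mathcal A$, and Lemma~\ref{lem:gas} applies.
\end{proof}

\subsection{Stability Margin}

\begin{theorem}[Margin of the Generator]\label{thm:margin}
For small $\mu\ne0$, the generator \eqref{eq:S}--\eqref{eq:W} satisfies $\varrho_z(\mu)\ge c|\mu|^\beta$.
\end{theorem}
\begin{proof}
Let $J_z$ be the Jacobian at \eqref{eq:target}. The terms $R$ do not contribute to it. Let $\re\lambda\ge0$, and let $\hat z$ be any complex vector with $|(\lambda\mathbb I-J_z)\hat z|\le1$. By \eqref{eq:par}, it suffices to prove that $|\hat z|=O(\epsilon^{A-q}+\epsilon^{-K-4})$. All estimates below are uniform in $\lambda$ and $\hat z$.

\emph{First block.} Put $h_a=\hat s_a/\tau^a$ and $H_a=\ell_a/(\lambda+\ell_a)$, where $\ell_a=\epsilon^{B-1}$ in \eqref{eq:S2} and $\ell_a=3\epsilon^{2a}$ in \eqref{eq:S3}--\eqref{eq:S4}. Then $|H_a|\le1$ and $\re H_a\ge0$. Equation \eqref{eq:S1} gives $h_B=O(\epsilon^{-q})$. Since $3a_j\le q$, equations \eqref{eq:S2}--\eqref{eq:S4} give
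\begin{equation}\label{eq:h}
\begin{gathered}
h_a=H_a(h_{a-1}-h_{B-1})+O(\epsilon^{-q}+\epsilon^{1-B-a}),\\
h_A=\tfrac23H_Ah_D+O(\epsilon^{-q}),\qquad h_{a_j}=\tfrac13H_{a_j}h_{a_{j+1}}+O(\epsilon^{-q}).
\end{gathered}
\end{equation}
For $a\le D$ we have $a+B<\frac52B<q$, so the first error is also $O(\epsilon^{-q})$. Elimination along \eqref{eq:loop} yields
\[
(1+H_{B-1}\Gamma)\,h_{B-1}=O(\epsilon^{-q}),
\]
where $\Gamma$ is a fixed polynomial, with positive coefficients, in the $H_a$ of the other loop states. For each of these,
\[
|H_{B-1}(H_a-1)|=\frac{\ell_{B-1}|\lambda|}{|\lambda+\ell_{B-1}|\,|\lambda+\ell_a|}\le\frac{\ell_{B-1}}{\ell_a}=O(\epsilon).
\]
Thus $H_{B-1}\Gamma=H_{B-1}\Gamma(1,\dots,1)+O(\epsilon)$, and $\re(1+H_{B-1}\Gamma)\ge1/2$ for small $\epsilon$. It follows that $h_{B-1}=O(\epsilon^{-q})$. By \eqref{eq:h} we then have $h_a=O(\epsilon^{-q})$ for $a\le D$, and for all indices
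\begin{equation}\label{eq:shat}
\hat s_a=O(\epsilon^{a-q}+\epsilon^{1-B}).
\end{equation}
This is always $O(\epsilon^{A-q})$, and it is $O(\epsilon^{-q/2})$ when $a\ge q/2$.

\emph{Second block.} All equilibrium values in this block are $O(\epsilon^{q/2})$, and $k\ge q/2$ in every stage. By \eqref{eq:shat}, each term of the linearization of \eqref{eq:W} that contains $\hat s_k$, $\hat s_{k+1}$ or $\hat s_{k+4}$ is $O(1)$. The term that contains $\hat s_{A+1}$ equals $\gamma\tau_+^{2K+1/2}h_{A+1}$, which is also $O(1)$.

We show by downward induction on $k$ that
\begin{equation}\label{eq:ind}
(\lambda+\epsilon^{k'})\,\hat w_k=O(1),
\end{equation}
where $\epsilon^{k'}$ is the damping coefficient of $w_k$, so that $k'\le K+4$. For $k=K$ this follows from \eqref{eq:W1}. Assume \eqref{eq:ind} for some $k\ge k_0+2$. Since $|\lambda|\le|\lambda+\epsilon^{k'}|$, we have $\lambda\hat w_k=O(1)$.

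If $\tau>0$, put $H=\epsilon^k/(\lambda+\epsilon^k)$. Equations \eqref{eq:W2} and \eqref{eq:W3} give
\[
\hat U_k=2\epsilon^{1/2}H\hat w_k+O(\epsilon^{-k}),\qquad \hat V_k=\epsilon H(1+2H)\hat w_k+O(\epsilon^{-k}).
\]
Using $\epsilon^k(H-1)=-\lambda H$, we obtain from \eqref{eq:W4}
\begin{align*}
(\lambda+\epsilon^{k+4})\hat w_{k-2}&=\epsilon^{k+1}\hat V_k-\tfrac32\epsilon^{k+3/2}\hat U_k+O(1)\\
&=2\epsilon^{k+2}H(H-1)\hat w_k+O(1)=-2\epsilon^2H^2\lambda\hat w_k+O(1)=O(1).
\end{align*}
If $\tau<0$, all equilibrium values in the block vanish. Then $\hat U_k$ and $\hat V_k$ are $O(\epsilon^{-k})$, and
\[
(\lambda+\epsilon^{k+4})\hat w_{k-2}=\tfrac52\tau^{k+1}\hat V_k+O(1)=O(1).
\]
This proves \eqref{eq:ind}. Hence every $\hat w_k$, $\hat U_k$ and $\hat V_k$ is $O(\epsilon^{-K-4})$.
\end{proof}

With Lemma~\ref{lem:cascade}, this completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Numerical Example]
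For $r=4$, take $m=1$ and $A=100$. Then $q=309$ and $K=202$. The generator has $180$ states and achieves the exponent $209/309\approx0.676$, against the limit $2/3$. Such generators establish sharpness and are not proposed for implementation.
\end{remark}

\section{Conclusions}\label{sec:concl}

Extra equilibria are unavoidable for efficient analytic controllers of the star DC network, including the controller of~\cite{am}. They need not be stable, however, and the margin can be raised from $O(|\mu|)$ to the optimal order $\sqrt{|\mu|}$. Removing them altogether has a price that grows with the smoothness of the controller, and Theorem~\ref{thm:main} gives that price exactly. For design, the simplest choice is the two-state $C^1$ controller of Theorem~\ref{thm:low}, which is global and has the exponent $1/2$. Two questions remain open: the least controller order needed for a given exponent when $r\ge4$, and the form of the trade-off when the network parameters are uncertain.

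\appendix
\section{Proofs of Lemmas}

\paragraph{Lemma~\ref{lem:kant}.}
On the ball, $\|DG-DG(y_0)\|\le s/2$. Hence $\smin(DG)\ge s/2$, and $y\mapsto y-DG(y_0)^{-1}G(y)$ is a contraction with constant $1/2$. This map moves $y_0$ by at most $|G(y_0)|/s\le s/(4\Lambda)$, so it sends the ball into itself. Its unique fixed point lies within $2|G(y_0)|/s$ of $y_0$.\qed

\paragraph{Lemma~\ref{lem:arc}.}
The curve selection lemma states that, if the origin is in the closure of a semianalytic set $S$, there is an analytic arc through the origin that lies in $S$ for small positive parameter values~\cite{loj} (see \cite[\S3]{milnor} for the semialgebraic case). The $\mu$-component of this arc is $\tau^q$ times a positive analytic function, for some $q\ge1$. After an analytic reparametrization, the arc is $(Y(\tau),\tau^q)$. Choose such an arc with $q$ minimal.

The analytic function $x(Y(\tau))$ has a square of exact order $q$, so $q$ is even. If $Y$ were an even function, we could use $\tau^2$ as the parameter and halve $q$. Therefore $Y(\tau)-Y(-\tau)$ is not identically zero, and its zero at $\tau=0$ is isolated.\qed

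\paragraph{Lemma~\ref{lem:rigid}.}
We may assume $\beta\ge1/2$. Write $y=y^*(\mu)$ and $y'=dy^*/d\mu$. By \eqref{eq:sens}, $|y|=O(\mu^{1-\beta})$. Since $x=\sqrt\mu$, we also have $\mu=O(|y|^2)$. Let $J_0=J(0)$ and $d=\partial_\mu\Phi(0,0)$, and let $Q$ be the quadratic part of $\Phi(\cdot,0)$. Taylor's theorem gives
\[
0=J_0y+\mu d+Q(y)+O(|y|^3),\qquad Jy=J_0y+2Q(y)+O(|y|^3).
\]
Let $\Pi$ be the orthogonal projection onto $(\ker J_0)^\perp$. The first identity gives $J_0y=O(|y|^2)$, so $\Pi y=O(|y|^2)$ and $J\Pi y=J_0y+O(|y|^3)$. Therefore
\[
J(y+\Pi y)=-2\mu d+O(|y|^3)=2\mu Jy'+O(|y|^3),
\]
where the last step uses \eqref{eq:sens}. Multiplying by $J^{-1}$ yields
\[
2\mu y'=y+O(|y|^2+\mu^{-\beta}|y|^3)=y+O(\mu^{2-3\beta}|y|).
\]
Hence $\frac d{d\mu}\log(|y|/\sqrt\mu)=O(\mu^{1-3\beta})$. This is integrable at $0$ because $\beta<2/3$.\qed

\paragraph{Lemma~\ref{lem:cascade}.}
Use the affine coordinates $G=\bar g+g_l$ and $\tilde g_i=g_i-\theta_i\bar g$, where $\sum_i\tilde g_i=0$. Under \eqref{eq:u},
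\begin{equation}\label{eq:plant}
\dot G=2g_l-(1+\xi)G,\qquad \dot{\tilde g}_i=-v^2\tilde g_i+P_{0,i}-\theta_i\bar P_0,\qquad v=Eg_l/G.
\end{equation}
At an equilibrium, $x=\xi$ and $\Delta P_i=\theta_i\dpn$. For $\xi=\sqrt{\mu_+}$ this is \eqref{eq:eff}, by \eqref{eq:fold}.

The set $G>0$ is forward invariant. Given $\xi(t)$, the equations \eqref{eq:plant} are, in succession, scalar and linear. If $\xi(t)\to\sqrt{\mu_+}$, their damping coefficients have positive limits, so $g\to g^*$. For the same reason, $g$ stays near $g^*$ if it starts there and $\xi$ stays near $\sqrt{\mu_+}$. This proves the claims on convergence and stability.

Finally, $J$ is block triangular with bounded entries. One diagonal block is the Jacobian of the generator. The other is triangular, with diagonal entries $-(1+\xi)\le-1$ and $-v^2\le-E^2/4$, so its resolvent is uniformly bounded on $\re\lambda\ge0$. Block inversion gives $\varrho\ge c\min\{1,\varrho_z\}$.\qed

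\paragraph{Lemma~\ref{lem:gas}.}
Every $\omega$-limit set is nonempty, compact and invariant, so every solution converges to $z^*$. Suppose that $z^*$ is unstable. Then there are initial states tending to $z^*$ whose solutions reach a fixed sphere around $z^*$, and the first hitting times tend to infinity. A limit of the hitting points has its backward orbit in the closed ball, and its forward orbit is bounded. The closure of this orbit is a compact invariant set different from $\{z^*\}$, a contradiction.\qed

\end{document}
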